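# Minimax Theorems for Quasi-Convex Vector-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** – *We prove Ferro's minimax equality, for the ordering induced by a closed pointed convex cone with interior, with ordinary quasi-convexity in place of proper quasi-convexity. We assume separate semicontinuity, compactness of one factor, and that the inner Sup and Min are single points. Without the last assumption we give sharp bounds for the minimax gap. For continuous quasi-concave–quasi-convex n-valued functions on compact convex sets we prove a minimax inequality between Pareto optimal values, under a condition on the cone or when one factor is a segment. If n ≤ 3, or if the cone is simplicial, we determine exactly when this inequality holds for all such functions.*

## 1. – Introduction.

Sion's theorem [14] gives the minimax equality for a real function on a product of convex sets, one of them compact, under separate assumptions of quasi-convexity and semicontinuity. We ask what becomes of it when the values are ordered by a cone.

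Ferro [5] replaced sup and inf by sets of maximal and minimal elements and proved two theorems for $f:X\times Y\to\mathbf R^n$. The main one [5, Theorem 5.1] is the equality

$$\operatorname*{Sup}_{x\in X}\operatorname*{Min}_{y\in Y}f(x,y)=\operatorname*{Min}_{y\in Y}\operatorname*{Sup}_{x\in X}f(x,y).\tag{1}$$

Besides compactness of $Y$, semicontinuity and a boundedness condition, it requires $-f(\cdot,y)$ and $f(x,\cdot)$ to be *properly* quasi-convex. The second [5, Theorem 5.2] concerns continuous concave–convex functions on compact convex sets of finite dimension. It gives the following statement, but with both sets replaced by their convex hulls:

$$\beta\le\alpha\quad\text{for some }\ \beta\in\operatorname{Inf}_0\bigcup_{y}\operatorname{Max}f(X,y),\quad\alpha\in\operatorname{Sup}_0\bigcup_{x}\operatorname{Min}f(x,Y).\tag{2}$$

The first line of research was continued in [6], [9], where proper quasi-convexity in one variable leads to minimax inequalities, and in [8], which treats strong saddle-points. Sections with a greatest value occur in [12, Remark 3.2] in connection with Ky Fan inequalities, and the stability of ideal equilibria is studied in [4]. As for (2), the convex hulls can be removed whenever a strictly positive linear functional turns $f$ into a function with a saddle-point. This covers the concave–convex and the naturally quasi-convex cases (see [10], [15]). Under ordinary quasi-convexity, that is convexity of the level sets, the results we know involve *weakly* minimal and maximal elements, as in [15].

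Here we study (1) and (2) under ordinary quasi-convexity, which includes both classes considered in [5]. The difference from proper quasi-convexity is substantial: for the usual ordering of $\mathbf R^2$, even $y\mapsto(y_1^2,y_2^2)$ is not properly quasi-convex.

Section 2 collects facts about cones and semicontinuity. Section 3 contains a comparison theorem for separately semicontinuous functions. Section 4 shows that generalized saddle-points may fail to exist and constructs the approximate selections which replace them.

The minimax theorems are in Section 5. With $Y$ compact and $f$ separately semicontinuous, (1) holds as soon as the inner Sup and Min are single points (Theorem 5.2). This contains [5, Theorem 5.1] and follows from a sharp estimate which needs no such hypothesis (Theorem 5.1). For continuous functions on compact convex sets, (2) holds when one factor is a segment or the cone satisfies condition (A) below (Theorem 5.4). This condition is met by all the cones under consideration in $\mathbf R^2$ and by all the non-simplicial ones in $\mathbf R^3$. For the orthant of $\mathbf R^3$, on the other hand, (2) may fail even with convex hulls (Theorem 5.5).

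Lemma 3.1 uses Browder's partition of unity argument [3], and the use of payoffs secured on a neighbourhood in Theorem 3.2 is in the spirit of Reny [13]. The search for the example in Theorem 5.5 was prompted by O'Neill's finite-valued map without fixed points [11].

## 2. – Cones, quasi-convexity and semicontinuity.

Let $Z\ne\{0\}$ be a real vector space and $K$ a convex cone with $K\cap(-K)=\{0\}$. We write $a\le b$ if $b-a\in K$. We assume that $e\in K$ is such that

$$\|z\|=\inf\{t\ge0:-te\le z\le te\}$$

is a norm for which $K$ is closed, and we give $Z$ this norm. This is the case whenever $K$ is closed in some vector topology and $e\in\operatorname{int}K$. For $Z=\mathbf R^n$ we have exactly the setting of [5]. Note that $0\le u\le v$ implies $\|u\|\le\|v\|$.

We write $a\ll b$ if $a+\eta e\le b$ for some $\eta>0$. An inequality involving sets is meant for all their elements.

$\operatorname{Min}A$ and $\operatorname{Max}A$ are the sets of minimal and maximal elements of $A$. Following [5], we put $\operatorname{Sup}A=\operatorname{Max}\operatorname{cl}A$, and $\operatorname{Sup}_0A$ consists of the elements of $\operatorname{Sup}A$ lying above some element of $A$. The sets $\operatorname{Inf}A$ and $\operatorname{Inf}_0A$ are defined symmetrically. The infinite values allowed in [5] will not occur. Every point of a compact subset of $\mathbf R^n$ lies above a minimal element and below a maximal element of that set.

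Domains of functions are non-empty. A polytope is the convex hull of a finite set, with its Euclidean topology.

DEFINITION 2.1. – A function $\varphi:C\to Z$ on a convex set is

(i) *quasi-convex* if every set $\{y:\varphi(y)\le z\}$ is convex;

(ii) *properly quasi-convex* if $y\in[y',y'']$ implies $\varphi(y)\le\varphi(y')$ or $\varphi(y)\le\varphi(y'')$.

A function $\varphi:C\to Z$ on a topological space is

(iii) *level-closed* if every set $\{y:\varphi(y)\le z\}$ is closed;

(iv) *$K$-lower semicontinuous* ($K$-l.s.c.) if for every $y$ and $\varepsilon>0$ we have $\varphi\ge\varphi(y)-\varepsilon e$ near $y$. □

Clearly (ii) implies (i) and (iv) implies (iii). Property (iii) is the lower semicontinuity used in [5]. In the situation considered there it is equivalent to (iv):

PROPOSITION 2.2. – Let $C$ be a convex set in a Hausdorff topological vector space and let $\varphi:C\to\mathbf R^n$ be level-closed. If $\varphi$ is bounded in norm, or is lower bounded and properly quasi-convex, then it is $K$-l.s.c.

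PROOF. – Otherwise there are $\varepsilon>0$ and a net $y_\nu\to y$ with $\varphi(y_\nu)\not\ge\varphi(y)-\varepsilon e$. In the first case put $w_\nu=y_\nu$. In the second case the closed sets $\{\varphi\le\varphi(y)\}$ and $\{\varphi\le\varphi(y_\nu)\}$ both meet the segment $[y,y_\nu]$ and cover it, so they have a common point $w_\nu$ on it.

In both cases $w_\nu\to y$, the net $\varphi(w_\nu)$ is bounded in norm, and $\varphi(w_\nu)\not\ge\varphi(y)-\varepsilon e$. Along a subnet, $\|\varphi(w_\nu)-c\|\le\varepsilon/2$ for some $c$. Level-closedness gives $\varphi(y)\le c+\varepsilon e/2\le\varphi(w_\nu)+\varepsilon e$, a contradiction. □

For the rest of this section $Z=\mathbf R^n$. The linear functionals $\xi$ with $\xi\ge0$ on $K$ and $\xi(e)=1$ form a compact convex set $B$ of dimension $n-1$. Let $E$ be the set of its extreme points. Then

$$K=\{z:\xi(z)\ge0\text{ for all }\xi\in E\},\qquad\|z\|=\sup_{\xi\in E}|\xi(z)|.$$

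The cone is *simplicial* if it is generated by a basis, that is, if $B$ is a simplex. The next lemma is known [1].

LEMMA 2.3. – A function $\varphi:C\to\mathbf R^n$ is quasi-convex if and only if $\xi\circ\varphi$ is quasi-convex for every $\xi\in E$.

PROOF. – Sufficiency follows from the description of $K$. For necessity, let $\xi\in E$ and $a,b\in\mathbf R^n$. The constraints $w\ge a$, $w\ge b$ are strictly feasible, so Lagrange duality gives

$$\inf\{\xi(w):w\ge a,\ w\ge b\}=\max\{\xi_1(a)+\xi_2(b):\xi_1+\xi_2=\xi,\ \xi_1,\xi_2\ge0\text{ on }K\}.$$

By extremality $\xi_1,\xi_2$ are multiples of $\xi$, so the right side is $\max\{\xi(a),\xi(b)\}$. If $a=\varphi(y')$, $b=\varphi(y'')$ and $y\in[y',y'']$, every such $w$ satisfies $\varphi(y)\le w$. The assertion follows. □

DEFINITION 2.4. – Two elements $u,v\in K\setminus\{0\}$ are *disjoint* if $\min\{\xi(u),\xi(v)\}=0$ for every $\xi\in E$ (compare [7]). We consider two conditions on $K$:

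(A) there is $\xi_0\in E$ whose kernel contains no pair of disjoint elements;

(B) $K$ contains three pairwise disjoint elements. □

Changing $e$ only rescales the elements of $E$, so these conditions depend on $K$ alone.

PROPOSITION 2.5. – Condition (A) holds in each of the following cases:

(i) $n\le2$;

(ii) $n=3$ and $K$ is not simplicial;

(iii) $K=\{(t,z):|z|\le t\}$, where $|\cdot|$ is any norm on $\mathbf R^{n-1}$.

Condition (B) holds if $K$ is simplicial and $n\ge3$.

PROOF. – (i) The set $K\cap\ker\xi_0$ is contained in a ray, and two elements of a ray are not disjoint.

(ii) Suppose that $\xi_0\in E$ vanishes at disjoint elements $u,v$. The sets $\{\xi\in B:\xi(u)=0\}$ and $\{\xi\in B:\xi(v)=0\}$ are proper faces of the plane convex set $B$, hence segments or points. Both have $\xi_0$ as an end point, and together they contain $E$. Thus $E$ has at most three elements, and $K$ is simplicial.

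(iii) Take $e=(1,0)$ and an extreme point $\zeta$ of the dual unit ball. The functionals $\xi_\pm(t,z)=t\pm\zeta(z)$ belong to $E$, and $\xi_-$ is positive at every non-zero element of $K\cap\ker\xi_+$.

Finally, the generators of a simplicial cone are pairwise disjoint. □

## 3. – A comparison theorem for semicontinuous functions.

In this section $Z$ is general. We use the following hypothesis.

(S) $X$ is a convex set in a vector space, $Y$ is a compact convex set in a Hausdorff topological vector space, and $f:X\times Y\to Z$. For every $y$, the function $-f(\cdot,y)$ is quasi-convex, and is $K$-l.s.c. on every polytope contained in $X$. For every $x$, the function $f(x,\cdot)$ is quasi-convex and $K$-l.s.c.

LEMMA 3.1. – Let $T$ be a compact Hausdorff space and $C$ a convex set. Let $F:C\times T\to Z$ be such that every $-F(\cdot,t)$ is quasi-convex and every $F(x,\cdot)$ is $K$-l.s.c. Let $T_1,\dots,T_r\subset T$ be closed and $A_1,\dots,A_r\subset Z$ finite. Suppose that for every $t\in T$ there is $x_t\in C$ such that

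$$A_s\ll F(x_t,t)\quad\text{for all }s\text{ with }t\in T_s.$$

Then there is a continuous map $\sigma$ from $T$ into a polytope contained in $C$ such that $A_s\le F(\sigma(t),t)$ whenever $t\in T_s$.

PROOF. – Each $t$ has an open neighbourhood $V_t$ which misses every $T_s$ not containing $t$, and on which $A_s\le F(x_t,\cdot)$ for every $s$ with $t\in T_s$. Take a finite subcover $\{V_{t_k}\}$ and a subordinate partition of unity $\{\chi_k\}$, and put $\sigma=\sum_k\chi_kx_{t_k}$.

If $t\in T_s$ and $\chi_k(t)>0$, then $V_{t_k}$ meets $T_s$. Hence $t_k\in T_s$, and so $A_s\le F(x_{t_k},t)$. Quasi-convexity of $-F(\cdot,t)$ gives the result. □

THEOREM 3.2. – Assume (S). Let $g_i:Y\to Z$, $i\in I$, be $K$-l.s.c. Let $h_j:X\to Z$, $j\in J$, be such that $-h_j$ is $K$-l.s.c. on polytopes. Suppose that for all finite sets $I_0\subset I$, $J_0\subset J$ and all $\varepsilon>0$:

(i) for every $y$ there is $x$ with $g_i(y)\le f(x,y)+\varepsilon e$ for all $i\in I_0$;

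(ii) for every $x$ there is $y$ with $f(x,y)\le h_j(x)+\varepsilon e$ for all $j\in J_0$.

Then there is $y_0\in Y$ such that, for every finite $I_0\subset I$ and every $\varepsilon>0$, some $x_0\in X$ satisfies

$$g_i(y_0)\le h_j(x_0)+\varepsilon e\qquad\text{for all }i\in I_0,\ j\in J.$$

PROOF. – Suppose not. Then for every $y$ there are a finite set $I(y)\subset I$ and $\varepsilon(y)>0$ such that the set

$$A(y)=\{g_i(y)-2\varepsilon(y)e:i\in I(y)\}$$

has the following property:

$$\text{for every }x\in X\text{ there are }a\in A(y),\ j\in J\text{ with }a\not\le h_j(x).\tag{3}$$

Choose a closed neighbourhood of $y$ on which $g_i\ge g_i(y)-\varepsilon(y)e$ for all $i\in I(y)$. Finitely many of these neighbourhoods, $T_1,\dots,T_r$, cover $Y$. Let $A_1,\dots,A_r$ be the corresponding sets $A(y)$.

If $y\in T_s$ and $a\in A_s$, then $a\ll g_i(y)$ for some $i$. Hence (i), with $\varepsilon$ small enough, gives the hypothesis of Lemma 3.1. We obtain a polytope $P\subset X$ and a continuous $\sigma:Y\to P$ with

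$$A_s\le f(\sigma(y),y)\qquad\text{if }y\in T_s.\tag{4}$$

Now let $x\in P$. By (3) and the closedness of $K$, there are $a_s\in A_s$, $j_s\in J$ and $\eta>0$ such that $a_s\not\le h_{j_s}(x)+2\eta e$ for $s=1,\dots,r$. Put

$$D(x)=\{h_{j_s}(x)+2\eta e:s=1,\dots,r\}.$$

Then $A_s\le D(x)$ holds for no $s$. Choose a closed neighbourhood of $x$ in $P$ on which $h_{j_s}\le h_{j_s}(x)+\eta e$ for every $s$. Finitely many of these neighbourhoods, $P_1,\dots,P_q$, cover $P$. Let $D_1,\dots,D_q$ be the corresponding sets $D(x)$.

If $x\in P_k$ and $d\in D_k$, then $h_j(x)\ll d$ for some $j$. By (ii), Lemma 3.1 applies to the function $(y,x)\mapsto-f(x,y)$ on $Y\times P$ and the sets $P_k$, $-D_k$. It gives a continuous $\tau:P\to Y$ with

$$f(x,\tau(x))\le D_k\qquad\text{if }x\in P_k.\tag{5}$$

By Brouwer's theorem $\sigma\circ\tau$ has a fixed point $x\in P$. Put $y=\tau(x)$ and choose $s,k$ with $y\in T_s$, $x\in P_k$. Then (4) and (5) give $A_s\le f(x,y)\le D_k$, which we have excluded. □

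## 4. – Generalized saddle-points and approximate selections.

In this section $Z=\mathbf R^n$. For $f:X\times Y\to\mathbf R^n$ we put

$$M=\bigcup_{x\in X}\operatorname{Min}f(x,Y),\qquad N=\bigcup_{y\in Y}\operatorname{Max}f(X,y).$$

The usual way to prove (2) is to find a generalized saddle-point, that is, a pair with $f(x_0,y_0)\in\operatorname{Min}f(x_0,Y)\cap\operatorname{Max}f(X,y_0)$ (see [5, Proposition 3.1]). For quasi-convex functions such a pair need not exist.

EXAMPLES. – Let $X=Y=[-2,2]$, $K=\mathbf R^2_+$ and $f(x,y)=(q(x,y),q(-x,-y))$, where $q$ is one of the following:

(i) $q(x,y)=(x-1)^+(1-y)^+-(1-x)^+(-1-y)^+$;

(ii) $q=1$ on $\{x\ge1,\ y<1\}$, $q=-1$ on $\{x<1,\ y\le-1\}$, and $q=0$ elsewhere.

In both cases every section of $q$ is monotone, and $q$ is upper semicontinuous in $x$ and lower semicontinuous in $y$. So (S) holds.

The two components of $f$ are never both non-zero, so all values lie in $K\cup(-K)$. Every $f(x,Y)$ meets $-K\setminus\{0\}$: take $y=-2$ if $x<1$, and $y=2$ otherwise. Every $f(X,y)$ meets $K\setminus\{0\}$: take $x=2$ if $y<1$, and $x=-2$ otherwise. Consequently

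$$M\subset-K\setminus\{0\},\qquad N\subset K\setminus\{0\}.$$

In case (i), $f$ is continuous but no element of $N$ lies below an element of $M$. Thus there is no generalized saddle-point, and the closures implicit in (2) are needed. In case (ii), $M$ and $N$ are finite, so (2) fails. Thus separate semicontinuity is not sufficient for (2). □

We shall construct continuous maps along which $f$ lies approximately *below* $M$, by repeatedly lowering its values. The next lemma shows that, under (A), interpolation does not destroy the progress made at one step.

LEMMA 4.1. – Let (A) hold with the functional $\xi_0$. There is $\theta\in(0,1]$ with the following property. Let $\varphi:C\to\mathbf R^n$ be quasi-convex, and let $w\in\mathbf R^n$ and $s\ge0$ satisfy $\xi_0(w-\varphi(y))\le s$ for all $y\in C$. Let $\varepsilon>0$, and suppose that

$$\varphi(y_i)\le w,\qquad\|w-\varphi(y_i)\|\ge\varepsilon\qquad(i=0,\dots,d).$$

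Then every $y\in\operatorname{co}\{y_0,\dots,y_d\}$ satisfies $\varphi(y)\le w$ and

$$\|w-\varphi(y)\|\ge\theta^d\varepsilon-2ds.$$

PROOF. – For $u,v\in K$ put

$$\omega(u,v)=\sup_{\xi\in E}\min\{\xi(u),\xi(v)\}+\xi_0(u)+\xi_0(v).$$

This function is continuous, positively homogeneous in $(u,v)$, and non-decreasing in each argument. By (A) it is positive when $u,v\ne0$. Let $\theta\in(0,1]$ be a lower bound for it on the compact set of pairs of unit vectors of $K$. Scaling down the longer vector, we get

$$\omega(u,v)\ge\theta\min\{\|u\|,\|v\|\}\qquad(u,v\in K).$$

Suppose that $u=w-\varphi(y')$ and $v=w-\varphi(y'')$ belong to $K$, and let $y\in[y',y'']$. Then $\varphi(y)\le w$, and Lemma 2.3 gives $\xi(w-\varphi(y))\ge\min\{\xi(u),\xi(v)\}$ for every $\xi\in E$. Therefore

$$\|w-\varphi(y)\|\ge\omega(u,v)-2s\ge\theta\min\{\|u\|,\|v\|\}-2s.$$

The result follows by induction on $d$, taking $y'\in\operatorname{co}\{y_0,\dots,y_{d-1}\}$ and $y''=y_d$. □

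THEOREM 4.2. – Let $P$ be a polytope of dimension $d$ and $C$ a compact convex set in a Hausdorff topological vector space. Let $F:P\times C\to\mathbf R^n$ be continuous, with every $F(p,\cdot)$ quasi-convex, and put $M_F=\bigcup_p\operatorname{Min}F(p,C)$. Suppose that $d\le1$ or that (A) holds. Then for every $\varepsilon>0$ there is a continuous map $\tau$ from $P$ into a polytope contained in $C$ such that

$$F(p,\tau(p))\in M_F+3\varepsilon e-K\qquad\text{for every }p\in P.$$

PROOF. – By compactness, $F(p,y)$ is uniformly continuous in $p$, uniformly with respect to $y$. The case $d=0$ is trivial.

Let $d=1$, say $P=[0,1]$. Choose $0=t_0<\dots<t_r=1$ so that $\|F(t,y)-F(t',y)\|\le\varepsilon$ for all $y$ whenever $t,t'$ lie in the same subinterval. Choose successively $y_0,\dots,y_r$ with

$$F(t_i,y_i)\in\operatorname{Min}F(t_i,C),\qquad F(t_{i+1},y_{i+1})\le F(t_{i+1},y_i).$$

Let $\tau$ be affine on each subinterval, with $\tau(t_i)=y_i$. For $t\in[t_i,t_{i+1}]$, quasi-convexity gives

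$$F(t,\tau(t))\le F(t_{i+1},\tau(t))+\varepsilon e\le F(t_{i+1},y_i)+\varepsilon e\le F(t_i,y_i)+2\varepsilon e,$$

as required.

Now assume (A), and let $\xi_0,\theta$ be as in Lemma 4.1. Since $K$ is a closed pointed cone in $\mathbf R^n$, there is a linear functional $\lambda$ with $\lambda(u)\ge\|u\|$ on $K$. Put $c=\theta^d\varepsilon/2$. Choose a positive integer $m$ and then $\rho>0$ such that

$$mc>\max\lambda\circ F-\min\lambda\circ F,\qquad m\rho\le\varepsilon,\qquad\rho\,\big(\lambda(e)+2d(m+1)\big)\le c.\tag{6}$$

Let $\mu(p)=\min_{y\in C}\xi_0(F(p,y))$. We construct continuous piecewise affine maps $\tau_0,\dots,\tau_m:P\to C$ such that the functions $w_k(p)=F(p,\tau_k(p))$ satisfy, for $p\in P$ and $k<m$,

$$\xi_0(w_0(p))\le\mu(p)+\rho,\tag{7}$$

$$w_{k+1}(p)\le w_k(p)+\rho e,\tag{8}$$

$$\lambda(w_{k+1}(p))\le\lambda(w_k(p))-c\qquad\text{if }w_k(p)\notin M_F+2\varepsilon e-K.\tag{9}$$

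Call a triangulation of $P$ *fine* if $\|F(p,y)-F(p',y)\|\le\rho/2$ for all $y$ whenever $p,p'$ lie in the same simplex.

To define $\tau_0$, take a fine triangulation, assign to each vertex $v$ a minimizer $y_v$ of $\xi_0(F(v,\cdot))$, and extend affinely on each simplex. If $p$ lies in a simplex with vertex $v$, then

$$\xi_0(F(p,y_v))\le\mu(v)+\rho/2\le\mu(p)+\rho.$$

So (7) follows from Lemma 2.3.

Suppose that $\tau_0,\dots,\tau_k$ have been constructed, with $k<m$. Take a fine triangulation such that also $\|w_k(p)-w_k(p')\|\le\rho/2$ on each simplex. For each vertex $v$ choose $y_v$ with

$$a_v:=F(v,y_v)\in\operatorname{Min}F(v,C),\qquad a_v\le w_k(v).$$

Put $\tau_{k+1}(v)=y_v$ and extend affinely. Fix $p$ and a $d$-simplex containing it, and put $w=w_k(p)+\rho e$. Each vertex $v$ of this simplex satisfies

$$w-F(p,y_v)\ge w_k(v)-a_v\ge0.\tag{10}$$

Quasi-convexity now gives (8).

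Suppose moreover that $w_k(p)\notin M_F+2\varepsilon e-K$. Then $\|w_k(v)-a_v\|>\varepsilon$ for each of these vertices, since otherwise $w_k(p)\le a_v+(\varepsilon+\rho/2)e\le a_v+2\varepsilon e$. By (10), $\|w-F(p,y_v)\|>\varepsilon$. By (7) and (8),

$$\xi_0(w)-\mu(p)\le(k+2)\rho\le(m+1)\rho.$$

Lemma 4.1, applied to $F(p,\cdot)$ with $s=(m+1)\rho$, yields

$$\lambda(w-w_{k+1}(p))\ge\|w-w_{k+1}(p)\|\ge2c-2d(m+1)\rho.$$

Together with the last inequality in (6), this proves (9).

Finally fix $p$. By (9) and the first inequality in (6), there is $k<m$ with $w_k(p)\in M_F+2\varepsilon e-K$. By (8) and $m\rho\le\varepsilon$, we get $w_m(p)\in M_F+3\varepsilon e-K$. Thus $\tau=\tau_m$ has the required property. □

## 5. – Minimax theorems.

We return to a general $Z$. For $\delta\ge0$, call a set $A\subset Z$ *$\delta$-directed upward* if for every finite $A_0\subset A$ and every $\varepsilon>0$ there is $a\in A$ with $A_0\le a+(\delta+\varepsilon)e$. Call it *$\delta$-directed downward* if $-A$ is $\delta$-directed upward. A set of diameter at most $\delta$ has both properties.

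With vector payoffs, a level which a player can reach against each move of the opponent need not be reachable against all moves at once [2]. The first theorem bounds the loss.

THEOREM 5.1. – Assume (S), and let $z\in Z$ and $\delta,\delta'\ge0$.

(i) Suppose that every $f(X,y)$ is $\delta$-directed upward. If for every $x$ there is $y$ with $f(x,y)\le z$, then there is $y_0$ such that

$$f(x,y_0)\le z+\delta e\qquad\text{for all }x\in X.$$

(ii) Suppose that every $f(x,Y)$ is $\delta'$-directed downward. If for every $y$ there is $x$ with $f(x,y)\ge z$, then for every $\varepsilon>0$ there is $x_0$ such that

$$f(x_0,y)\ge z-(\delta'+\varepsilon)e\qquad\text{for all }y\in Y.$$

(iii) Suppose that both directedness assumptions hold. Then there is $y_0$ such that, for every finite $X_0\subset X$ and every $\varepsilon>0$, some $x_0$ satisfies

$$f(x,y_0)\le f(x_0,y)+(\delta+\delta'+\varepsilon)e\qquad\text{for all }x\in X_0,\ y\in Y.\tag{11}$$

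If in addition $X$ is compact in a Hausdorff vector topology and every $-f(\cdot,y)$ is $K$-l.s.c. on $X$, one may take $X_0=X$ and $\varepsilon=0$.

PROOF. – Put $g_x(y)=f(x,y)-\delta e$ for $x\in X$, and $h_y(x)=f(x,y)+\delta'e$ for $y\in Y$. For these families, hypotheses (i) and (ii) of Theorem 3.2 are precisely the two directedness assumptions.

For (i), apply that theorem to the family $\{g_x\}$ and the single function $h\equiv z$. We get $y_0$ with $f(x,y_0)\le z+(\delta+\varepsilon)e$ for all $x$ and all $\varepsilon>0$, and $K$ is closed. For (ii), apply it to $g\equiv z$ and the family $\{h_y\}$. For (11), apply it to both families.

Under the additional assumptions, the points $x_0$ satisfying (11) for given $X_0,\varepsilon$ form a closed subset of $X$. These sets have the finite intersection property, so they have a common point. □

The constants cannot be lowered, even for linear functions. Let $X=Y=[-1,1]$, $K=\mathbf R^2_+$, $e=(1,1)$ and $f(x,y)=(\delta x+\delta'y)(1,-1)$. The choices $x=0$ and $y=0$ show that the directedness assumptions hold. If $f(x,y_0)\le f(x_0,y)+ce$ for all $x,y$, the two components give

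$$c\ge\delta+\delta'+|\delta x_0-\delta'y_0|.$$

For (i) and (ii), take $\delta=\delta'$ and $z=0$. Then $f(x,-x)=0$, while every section of $f$ takes a value $t(1,-1)$ with $|t|\ge\delta$.

The case $\delta=\delta'=0$ gives the minimax equality.

THEOREM 5.2. – Assume (S). Suppose that every set $\operatorname{cl}f(X,y)$ has a greatest element $\varphi(y)$ and every set $f(x,Y)$ has a least element $\psi(x)$. Then $\varphi(Y)$ has a least element, which is also the greatest element of $\operatorname{cl}\psi(X)$. In particular

$$\operatorname*{Sup}_{x\in X}\operatorname*{Min}_{y\in Y}f(x,y)=\operatorname*{Min}_{y\in Y}\operatorname*{Sup}_{x\in X}f(x,y),$$

and both sides consist of a single point.

PROOF. – Theorem 5.1 (iii) applies with $\delta=\delta'=0$; let $y_0$ be the point it provides. Given $\varepsilon>0$, choose $x$ with $\varphi(y_0)\le f(x,y_0)+\varepsilon e$, and take $X_0=\{x\}$. By (11) there is $x_0$ with $f(x,y_0)\le\psi(x_0)+\varepsilon e$. Since $\psi(X)\le\varphi(Y)$, we have

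$$\varphi(y_0)-2\varepsilon e\le\psi(x_0)\le\varphi(y)\qquad\text{for every }y\in Y.$$

As $\varepsilon$ is arbitrary, $\varphi(y_0)$ is the least element of $\varphi(Y)$. Taking $y=y_0$ shows that it belongs to $\operatorname{cl}\psi(X)$, and it is an upper bound of this set. □

Theorem 5.2 contains [5, Theorem 5.1]. Indeed, there $Z=\mathbf R^n$, each $-f(\cdot,y)$ is lower bounded, properly quasi-convex and level-closed on finite dimensional sections, and each $f(x,\cdot)$ is properly quasi-convex and level-closed. The existence of $\varphi$ and $\psi$ under these assumptions is proved in [5, Theorems 4.7, 4.8 and Proposition 2.9], and (S) then follows from Proposition 2.2.

The inclusion is strict. Take $q$ from Example (ii) of Section 4, $X=Y=[-2,2]^2$, $K=\mathbf R^2_+$ and $f(x,y)=(q(x_1,y_1),q(x_2,y_2))$. All the hypotheses of Theorem 5.2 hold. However, $f(0,\cdot)$ takes the values $(-1,0)$ and $(0,-1)$ at $(-2,2)$ and $(2,-2)$, and the value $(0,0)$ at their midpoint. So it is not properly quasi-convex, and no strictly positive linear functional makes it quasi-convex.

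For continuous functions on compact sets in locally convex spaces, Theorem 5.2 could also be obtained from a Kakutani-type theorem. Theorem 3.2 is what allows us to keep the weak topological hypotheses of [5].

The next consequence covers product orderings with arbitrarily many components, whose cones may have no interior.

COROLLARY 5.3. – Let $X,Y$ be compact convex sets in Hausdorff topological vector spaces. Let $f_i:X\times Y\to\mathbf R$, $i\in I$, be quasi-concave and upper semicontinuous in $x$, and quasi-convex and lower semicontinuous in $y$. Suppose that for every $y$ the functions $f_i(\cdot,y)$ have a common maximizer, and for every $x$ the functions $f_i(x,\cdot)$ have a common minimizer. Then the $f_i$ have a common saddle-point.

PROOF. – The saddle-points of $f_i$ are the pairs with $f_i(x,y_0)\le f_i(x_0,y)$ for all $x,y$, and they form a closed subset of $X\times Y$. The last assertion of Theorem 5.1, with $K=\mathbf R^n_+$ and $\delta=\delta'=0$, shows that any $n$ of these sets meet. Compactness completes the proof. □

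We now drop all assumptions about greatest and least elements, and use the following hypothesis.

(C) $X,Y$ are compact convex sets in Hausdorff topological vector spaces, $f:X\times Y\to\mathbf R^n$ is continuous, and all the functions $-f(\cdot,y)$, $f(x,\cdot)$ are quasi-convex.

The sets $M,N$ are those of Section 4.

THEOREM 5.4. – Assume (C). Suppose that $K$ satisfies (A), or that one of $X,Y$ has dimension at most one. Then there are $(x_0,y_0)\in X\times Y$, $\beta\in\operatorname{Inf}_0N$ and $\alpha\in\operatorname{Sup}_0M$ such that

$$\beta\le f(x_0,y_0)\le\alpha.$$

PROOF. – Replacing $f$ by $(y,x)\mapsto-f(x,y)$ preserves the hypotheses and replaces $M,N$ by $-N,-M$. We first show that for every $\varepsilon>0$ some pair $(x,y)$ satisfies

$$f(x,y)\in(M+4\varepsilon e-K)\cap(N-4\varepsilon e+K).\tag{12}$$

Assume (A). By continuity and compactness, there are a finite open cover $\{V_k\}$ of $X$ and points $x_k\in X$ such that $f(x,y)\le f(x_k,y)+\varepsilon e$ for $x\in V_k$ and $y\in Y$. Let $P=\operatorname{co}\{x_k\}$, take a subordinate partition of unity $\{\chi_k\}$, and put $\pi=\sum_k\chi_kx_k$. Quasi-convexity of $-f(\cdot,y)$ gives

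$$f(x,y)\le f(\pi(x),y)+\varepsilon e\qquad\text{on }X\times Y.$$

Apply Theorem 4.2 to $f$ on $P\times Y$ and compose the resulting map with $\pi$. We obtain a continuous $\tau:X\to Y$ such that $f(x,\tau(x))\in M+4\varepsilon e-K$ for every $x$.

By symmetry there is a continuous map $\sigma$ from $Y$ into a polytope $Q\subset X$ such that $f(\sigma(y),y)\in N-4\varepsilon e+K$ for every $y$. A fixed point $x$ of $\sigma\circ\tau$ on $Q$, together with $y=\tau(x)$, satisfies (12).

In the other case we may assume that $\dim X\le1$. Theorem 4.2 gives a continuous $\tau:X\to Y$ with $f(t,\tau(t))\in M+3\varepsilon e-K$. Apply it again to $F(t,x)=-f(x,\tau(t))$ on $X\times X$, for which $M_F\subset-N$. We obtain a continuous $\sigma:X\to X$ with $f(\sigma(t),\tau(t))\in N-3\varepsilon e+K$. A fixed point of $\sigma$ gives (12).

Now let $\varepsilon\to0$. Since $f(X\times Y)$ is compact and $K$ is closed, there are $(x_0,y_0)$, $a\in\operatorname{cl}M$ and $b\in\operatorname{cl}N$ with $b\le f(x_0,y_0)\le a$. Choose $\alpha\in\operatorname{Sup}M$ above $a$ and $\beta\in\operatorname{Inf}N$ below $b$. The value $f(x_0,y_0)$ lies above an element of $\operatorname{Min}f(x_0,Y)\subset M$, so $\alpha\in\operatorname{Sup}_0M$. Likewise $\beta\in\operatorname{Inf}_0N$. □

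Some condition on the cone is necessary.

THEOREM 5.5. – Let $K\subset\mathbf R^n$ satisfy (B). Let $X,Y$ be compact convex sets in Hausdorff locally convex spaces, each of dimension at least two. Then there is $f$ satisfying (C) such that every $f(x,Y)$ has least element $0$, while

$$\operatorname{cl}\operatorname{co}N\subset K\setminus\{0\}.$$

In particular (2) fails, even if both sets in it are replaced by their convex hulls.

PROOF. – We first construct a function $p=(p_1,p_2,p_3)$, with values in $[0,1]^3$ ordered componentwise, on the product of the planes

$$U=\{x\in\mathbf R^3:x_1+x_2+x_3=0\},\qquad V=\{y\in\mathbf R^3:y_1+y_2+y_3=4\}.$$

Write $[t]=\min\{1,\max\{0,t\}\}$. Throughout, $(j,k,l)$ is a permutation of $(1,2,3)$. Define

$$r_{jk}(x)=[\min\{x_j,\ x_j-x_l\}],\qquad a_{jk}(y)=[2y_l-y_k],$$

$$p_j(x,y)=\max_{k\ne j}\ \min\{r_{jk}(x),a_{jk}(y)\}.$$

Each $p_j$ is continuous, and it is clearly quasi-convex in $y$. For $0<c\le1$, the set $\{x:p_j(x,y)\ge c\}$ is empty, or one of the convex sets $\{r_{jk}\ge c\}$, $\{r_{jl}\ge c\}$, or their union. The union is the half-plane $\{x_j\ge c\}$, because $x_j>0$ forces $x_k<0$ or $x_l<0$. Hence $p_j$ is quasi-concave in $x$.

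Let $U_0\subset U$ contain the six permutations of $(2,1,-3)$, and let $V_0\subset V$ contain the three permutations of $(4,0,0)$. Put $b_j=\max\{a_{jk},a_{jl}\}$, and let $w^{jk}(y)$ be the vector whose components of index $j,k,l$ are, respectively,

$$b_j(y),\qquad a_{kj}(y),\qquad0.$$

If $x_j\ge x_k\ge x_l$, then $r_{lj}(x)=r_{lk}(x)=r_{kl}(x)=0$, and therefore

$$p(x,y)\le w^{jk}(y)\qquad\text{for every }y\in V.\tag{13}$$

Equality holds when $(x_j,x_k,x_l)=(2,1,-3)$, since then $r_{jk}=r_{jl}=r_{kj}=1$. Moreover $w^{jk}(y)=0$ when $(y_j,y_k,y_l)=(4,0,0)$. So every set $p(x,V_0)$ has least element $0$.

We claim that every maximal element of $p(U_0,y)$ has a component equal to $1$. By (13) and its equality case, such an element is one of the vectors $w^{jk}(y)$, all of which belong to $p(U_0,y)$. Suppose that $b_j(y)<1$. Then $2y_l-y_k<1$ and $2y_k-y_l<1$, whence

$$y_k<1,\qquad y_l<1,\qquad y_j>2.$$

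It follows that $a_{kj}(y)=[2y_l-y_j]=0$, while $a_{kl}(y)=[2y_j-y_l]=1$ and $a_{lk}(y)=[2y_j-y_k]=1$. Listing components in the order $j,k,l$, we get

$$w^{jk}(y)=(b_j(y),0,0),\qquad w^{kj}(y)=(a_{jk}(y),1,0),\qquad w^{lj}(y)=(a_{jl}(y),0,1).$$

One of the last two vectors lies above the first and differs from it. This contradicts maximality and proves the claim.

By local convexity and the assumption on dimensions, $X$ and $Y$ have continuous affine images in the plane with non-empty interior. After translating and dilating, we obtain continuous affine maps $S:X\to U$ and $T:Y\to V$ whose images can serve as $U_0$ and $V_0$. Let $u_1,u_2,u_3$ be pairwise disjoint, and put

$$L(t)=t_1u_1+t_2u_2+t_3u_3,\qquad f(x,y)=L\big(p(Sx,Ty)\big).$$

Each $\xi\in E$ is positive on at most one $u_j$ and vanishes on the others. Thus $\xi\circ f$ is a non-negative multiple of one of the functions $p_j(Sx,Ty)$, and (C) follows from Lemma 2.3.

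Each $u_j$ has $\xi(u_j)>0$ for some $\xi\in E$, so $L(t)\in K$ if and only if $t\in\mathbf R^3_+$. Thus $L$ is an order isomorphism onto its image. Hence every $f(x,Y)$ has least element $0$, and $N$ is contained in

$$L\big(\{t\in[0,1]^3:t_1+t_2+t_3\ge1\}\big),$$

which is a compact convex subset of $K\setminus\{0\}$. □

This example also shows that in Theorem 5.2 the existence of $\psi$ alone does not imply (1), although it is enough for Theorem 5.1 (ii) with $\delta'=0$.

COROLLARY 5.6. – Let $X,Y$ be compact convex sets in Hausdorff locally convex spaces, and suppose that $n\le3$ or that $K$ is simplicial. There is a function satisfying (C) for which (2) fails if and only if

$$K\text{ is simplicial},\qquad n\ge3,\qquad\dim X\ge2,\qquad\dim Y\ge2.$$

PROOF. – Combine Proposition 2.5 with Theorems 5.4 and 5.5. □

When $n\ge4$ and both factors have dimension at least two, we leave open the validity of (2) for cones satisfying neither (A) nor (B).
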